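\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[shortlabels]{enumitem}
\newcommand{\E}{\mathsf{E}}
\newcommand{\setR}{\mathbb{R}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bff}{\boldsymbol{f}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Pe}{P_{\mathrm e}}
\newcommand{\Eb}{E_{\mathrm b}}
\newcommand{\dd}{\mathrm{d}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{The Capacity of Massive Gaussian Multiple-Access in a Poisson Field of Users with Location-Independent Codebooks}
\author{Claude}
\date{Autonomous unpublished manuscript}
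\maketitle

\begin{abstract}
In 2020, M\"uller \cite{mueller} observed that path loss supplies the power imbalance which interference cancellation needs in massive multiple-access. Path loss also brings distant users that cannot be decoded. This raises the question whether any code makes their interference less harmful than Gaussian noise, to a net advantage.

This work answers in the negative for users that form a Poisson process in $d$ dimensions, with path loss exponent $\alpha>d$, and that draw their codebooks from an arbitrary distribution, independently of each other and of their channel gains. Let $R$ be the spectral efficiency of the users above a reference gain, and let each of them tolerate error probability $\epsilon$. For many users and long messages, the minimum average $\Eb/N_0$ at the reference gain is
\[
\frac{(1-\epsilon)\ln 2}{1-(1-\epsilon)R/C},\qquad C=\frac12\Big(\frac\alpha d-1\Big)\log_2\mathrm e,
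\]
if $(1-\epsilon)R<C$, and infinite otherwise. The converse is non-asymptotic and covers all decoders. The limit is attained by Gaussian random codes and random silencing. Moreover, $C$ bounds the total rate of all messages that one receiver can decode reliably.

Under the same assumptions, and without receiver cooperation, closed-form capacities follow for hexagonal cells, Poisson cells with outage, and ad hoc networks.
\end{abstract}

\section{Introduction}
In massive multiple-access, very many users send a few bits each, and errors are counted per user \cite{polyanskiy}. For an isolated cell with equal path losses, the trade-off between spectral and power efficiency is known within narrow bounds \cite{zadik,hsieh}. M\"uller \cite{mueller} approached it by random codes, iterative interference cancellation, and optimized power profiles. He also pointed out that path loss does part of the work of power optimization.

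The situation changes when some users are too weak to be decoded and do not know it. Achievability bounds then treat them as noise. The usual converse bounds hand their messages to the receiver. This leaves a gap already for a single cell with quasi-static fading \cite{kowshik}. In an extended network the gap is unbounded, as the achievable rates saturate with growing power and these converse bounds do not. The obstacle is that of the interference channel: rate splitting \cite{hk} or alignment \cite{cj} may render interference less harmful than noise. The known proofs that treating interference as noise is optimal \cite{skc,av,mk} need weak cross gains. Here, a large number of interferers have almost the gain of the user of interest.

For Poisson networks, capacity has therefore been studied for given classes of schemes, such as threshold decoding with cancellation \cite{weber,zhang} and optimum decoding of Gaussian point-to-point codes \cite{baccelli}. The closest result is due to Zhang and Haenggi \cite{zhang}. The constant $\alpha/d-1$ appears there in the low-rate limit of the throughput of successive cancellation, under a threshold model. To the best of our knowledge, no matching converse for general codes has been given.

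This work considers Poisson users with power-law path loss whose codebooks are independent of their gains, but otherwise arbitrary. For this model, it has three aims:
\begin{enumerate}
\item Find the exact trade-off between spectral and power efficiency for many users and long messages.
\item Show that plain interference cancellation, without power optimization, attains it at vanishing average error probability.
\item Derive the resulting capacities of cellular and ad hoc networks with non-cooperating receivers.
\end{enumerate}
The main contribution is the converse. The proofs rest on the following methods:
\begin{enumerate}[A)]
\item A multiuser efficiency that is defined for arbitrary codes, and its link to mutual information \cite{gsv}.
\item The variance drop inequality behind the monotonicity of entropy in the central limit theorem \cite{abbn,tv,mb}. It limits the effect of deleting users at random.
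\item Self-similarity: deleting users at random is statistically the same as attenuating all of them.
\item Groupwise successive decoding of low-rate random codes, in the spirit of \cite{viterbi,joseph,mueller}.
\end{enumerate}

Section~\ref{model} introduces the model, and Section~\ref{tradeoff} states the trade-off. Section~\ref{thinning} develops Methods A to C, and Section~\ref{converse} combines them into the converse. Section~\ref{cancel} applies Method D. Section~\ref{total} bounds the total throughput of a receiver, and Section~\ref{networks} treats networks. Sections~\ref{numres} and~\ref{conc} give numerical results and conclusions.

\section{System Model}
\label{model}
Let the users form a homogeneous Poisson process in $\setR^d$. A user at distance $\varrho$ from the receiver has power gain $F\varrho^{-\alpha}$ with $\alpha>d$. Set
\begin{equation}
\delta=\frac d\alpha\in(0,1),\qquad \beta=\frac1\delta-1 .
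\end{equation}
The fading factors $F>0$ are independent identically distributed (iid) with $\E F^\delta<\infty$. They stay constant during a codeword, and $F=1$ is allowed. We fix a reference gain, such as the gain at the cell edge, and use it as the unit. By the mapping theorem \cite{last}, the gains $\gamma_m$ form a Poisson process on $(0,\infty)$ with
\begin{equation}
\E\,\#\{m:\gamma_m\ge g\}=Mg^{-\delta}.
\label{count}
\end{equation}
Thus, $M$ is the mean number of users above the reference gain. The path loss model of \cite{mueller} is a truncated and discretized version of the case $\delta=1/2$.

User $m$ has a message $w_m$ of $K$ bits, i.e., $L=K\ln2$ nats, and a codebook $\bc_m(1),\dots,\bc_m(2^K)\in\setR^n$. The messages are uniform and independent of everything else. The receiver observes
\begin{equation}
\br=\sum_m\sqrt{\gamma_m}\,\bc_m(w_m)+\bz
\label{channel}
\end{equation}
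with white Gaussian noise $\bz$ of unit variance.

Throughout, the codebooks are \textit{location-independent}: they are iid and independent of the positions and gains. Their distribution is arbitrary, subject to
\begin{equation}
\E\,\bc_m(w_m)=\boldsymbol 0,\qquad E=\E\|\bc_m(w_m)\|^2<\infty .
\end{equation}
This includes superposition codes, lattice codes, random slot selection, hopping, random power levels, and silent users. It excludes power control and scheduling based on the gains.

The collection of all gains and codebooks is called the \textit{network}. The receiver knows it. We define
\begin{equation}
R=\frac{MK}n,\qquad \frac{\Eb}{N_0}=\frac E{2K},\qquad C=\frac\beta2\log_2\mathrm e .
\end{equation}
Campbell's formula gives
\begin{equation}
\E\sum_{m:\gamma_m<g}\gamma_m=\frac M\beta\,g^{1-\delta}.
\label{campbell}
\end{equation}
Hence, $\sum_m\gamma_m$ is finite and \eqref{channel} converges almost surely. The users below the reference gain have the mean aggregate power
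\begin{equation}
P=\frac{EM}{\beta n}=\frac{\Eb}{N_0\ln2}\cdot\frac RC .
\label{defP}
\end{equation}

To describe a typical user of gain $\gamma$, add a user with this gain and an independent codebook to the network. Let $i(\gamma)$ be the mutual information between its message and the received word, conditioned on the network. Let $e(\gamma)$ be its error probability under optimum decoding, given the network, and let $\Pe(\gamma)=\E\,e(\gamma)$. For user $m$ of the original network, we write $e_m$. By Mecke's formula \cite{last}, the expected sum of such a quantity over all users is the integral of its mean for the added user against the intensity $M\delta\gamma^{-1-\delta}\dd\gamma$.

Mutual information is measured in nats, while $R$ and $C$ are in bits per real channel use. A complex channel with iid phases is a special case, as the phases can be absorbed into the codebooks. Its spectral efficiencies per complex channel use are twice as large.

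\section{Spectral Versus Power Efficiency}
\label{tradeoff}
If the users above the reference gain are cancelled and those below are treated as Gaussian noise, the multiuser efficiency tracked in \cite{mueller} equals $1/(1+P)$. The following theorem shows that this loss applies to every code. We write $H_2(\cdot)$ for the binary entropy in bits.

\begin{theorem}
\label{thm:conv}
For all $n$, $K$, $M$ and every distribution of location-independent codebooks,
\begin{equation}
i(1)\le\frac{E}{2(1+P)} .
\label{main}
\end{equation}
Consequently, if $a=1-\Pe(1)-H_2(\Pe(1))/K$ is positive, then $aR<C$ and
\begin{equation}
\frac{\Eb}{N_0}\ge\frac{a\ln2}{1-aR/C}.
\label{ebbound}
\end{equation}
\end{theorem}

\begin{theorem}
\label{thm:ach}
Fix $0<R<C$ and $\Eb/N_0>\ln2/(1-R/C)$. Let $M,K\to\infty$ in any relation to each other, with $MK/n\to R$. Then, with iid Gaussian codebooks, the cancellation receiver of Section~\ref{cancel} makes $o(M)$ errors on average among the users with $\gamma_m\ge1$.
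\end{theorem}

Theorem~\ref{thm:ach} includes the massive regime, in which $M$ grows much faster than $K$. The two bounds meet at every error probability.

\begin{corollary}
\label{cor:exact}
Fix $R>0$ and $0<\epsilon<1$, and let $M,K\to\infty$ with $MK/n\to R$. The infimum of $\Eb/N_0$ over all distributions of location-independent codebooks with $\Pe(\gamma)\le\epsilon$ for all $\gamma\ge1$ converges to
\begin{equation}
\frac{(1-\epsilon)\ln2}{1-(1-\epsilon)R/C}
\label{exact}
\end{equation}
if $(1-\epsilon)R<C$, and to infinity otherwise.
\end{corollary}

\section{Thinning the Interference}
\label{thinning}
For the converse bounds, we may assume that every single codebook has zero mean. The receiver can subtract the means, this does not increase $E$, and the right hand side of \eqref{main} increases with $E$.

\subsection{Multiuser Efficiency of Arbitrary Codes}
Fix the network. The signals $\bx_m=\sqrt{\gamma_m}\bc_m(w_m)$ are then independent and centered, and their energies are summable. For a set $\cU$ of users, let $\bx_\cU=\sum_{m\in\cU}\bx_m$ and $P_\cU=\E\|\bx_\cU\|^2/n$. For noise variance $s>0$, define
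\begin{align}
I(\cU,s)&=\mathrm I(\bx_\cU;\bx_\cU+\sqrt s\,\bz),\\
\eta(\cU,s)&=\tfrac1n\,\E\big\|\E[\bz\,|\,\bx_\cU+\sqrt s\,\bz]\big\|^2 .
\end{align}
Comparison with the best scalar multiple of the observation as an estimate of $\bz$ shows
\begin{equation}
\frac s{s+P_\cU}\le\eta(\cU,s)\le1 .
\label{etabound}
\end{equation}
The lower value is that of white Gaussian interference. The upper value is that of interference which can be cancelled completely. So $\eta$ plays the role of a multiuser efficiency.

The minimum mean squared error in estimating $\bx_\cU$ equals $ns(1-\eta(\cU,s))$. It is also twice the derivative of $I(\cU,s)$ with respect to $1/s$ \cite{gsv}. Hence,
\begin{equation}
I(\cU,t)=\frac n2\int_t^\infty\big(1-\eta(\cU,s)\big)\frac{\dd s}s .
\label{immse}
\end{equation}
With \eqref{etabound}, we get for $t\ge1$
\begin{equation}
I(\cU,1)-I(\cU,t)\le\frac n2\ln\frac{t(1+P_\cU)}{t+P_\cU}\le\frac n2\ln t .
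\label{noise}
\end{equation}
The middle term is concave in $P_\cU$. For a finite set $\cS$ disjoint from $\cU$, the chain rule reads
\begin{equation}
I(\cU\cup\cS,s)=I(\cU,s)+\mathrm I\big(w_\cS;\bx_{\cU\cup\cS}+\sqrt s\,\bz\big).
\label{chain}
\end{equation}

Let $\cU^{(p)}$ be the \textit{thinned} set, which keeps each user of $\cU$ independently with probability $p\in(0,1)$. Let $\E_p$ denote the average over this selection.

\begin{lemma}
\label{lem:thin}
For every set $\cU$ and every $s>0$,
\begin{equation}
\E_p\,\eta(\cU^{(p)},ps)\ge\eta(\cU,s).
\label{thineta}
\end{equation}
Consequently, $\E_p\,I(\cU^{(p)},p)\le I(\cU,1)$.
\end{lemma}

This is a version of the Fisher information and entropy inequalities of \cite{abbn,mb} for random subsets. Appendix~\ref{app:thin} gives a proof in the form needed here.

\subsection{Self-Similarity}
Now let the network be random. Let $\cU_g$ be the set of users with gain below $g\in(0,\infty]$. By \eqref{chain}, \eqref{immse}, and \eqref{etabound}, we have $\E I(\cU_g,s)\le ML+nP/(2s)$. So all expectations below are finite.

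\begin{lemma}
\label{lem:scale}
The thinned network has the same distribution as the network with all gains multiplied by $p^{1/\delta}$. In particular,
\begin{equation}
\E\,I\big(\cU_g^{(p)},p\big)=\E\,I\big(\cU_{gp^{-1/\delta}},\,p^{-\beta}\big).
\label{scale}
\end{equation}
\end{lemma}
\begin{IEEEproof}
Both operations turn the gains into a Poisson process with $pMg^{-\delta}$ points above $g$ on average. Both leave the codebooks iid and independent of the gains. Multiplying all gains by $p^{1/\delta}$ at noise variance $p$ is equivalent to keeping the gains at noise variance $p^{1-1/\delta}=p^{-\beta}$.
\end{IEEEproof}

For structured codes, it is not obvious that a stronger user is easier to decode. Self-similarity shows that this holds in distribution.

\begin{lemma}
\label{lem:mono}
The function $i(\gamma)$ is non-decreasing, and $\Pe(\gamma)$ is non-increasing.
\end{lemma}
\begin{IEEEproof}
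Let $\gamma<\gamma'$ and $p=(\gamma/\gamma')^\delta$. Multiply the received word for an added user of gain $\gamma'$ by $\sqrt{\gamma/\gamma'}$. This user now has gain $\gamma$, and the noise variance is below one. By Lemma~\ref{lem:scale}, the other users are distributed as a thinned network. The receiver can add noise and the signal of an independent network with $(1-p)M$ in place of $M$. This reproduces the joint distribution of message, network, and received word for an added user of gain $\gamma$. The claim follows by data processing.
\end{IEEEproof}

\section{The Converse Bound}
\label{converse}
Lemmas~\ref{lem:thin} and~\ref{lem:scale} describe the same thinned network in two ways. Comparing the two descriptions limits what the users just above the reference gain can contribute.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:conv}]
Fix $p\in(0,1)$ and set $g=p^{-1/\delta}$ and $t=p^{-\beta}$. Lemma~\ref{lem:scale} and Lemma~\ref{lem:thin} give
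\begin{equation}
\E\,I(\cU_g,t)=\E\,I\big(\cU_1^{(p)},p\big)\le\E\,I(\cU_1,1).
\label{key}
\end{equation}

Consider the shell $\cS=\cU_g\setminus\cU_1$. By \eqref{count}, its mean size is $M(1-p)$. For a fixed network, the chain rule \eqref{chain} gives
\begin{align}
I(\cU_g,1)-I(\cU_1,1)&=\mathrm I(w_\cS;\bx_{\cU_g}+\bz)\nonumber\\
&\ge\mathrm I(w_\cS;\br)\ge\sum_{m\in\cS}\mathrm I(w_m;\br).
\end{align}
The first inequality holds because $\br$ contains further independent signals. The second holds because the messages are independent. We average over the network. Mecke's formula and Lemma~\ref{lem:mono} yield
\begin{equation}
\E\,I(\cU_g,1)-\E\,I(\cU_1,1)\ge M(1-p)\,i(1).
\label{shell}
\end{equation}

By \eqref{campbell}, $\E P_{\cU_g}=Pg^{1-\delta}=Pt$. We combine \eqref{key} and \eqref{shell}, and then apply \eqref{noise} and Jensen's inequality:
\begin{align}
M(1-p)\,i(1)&\le\E\big[I(\cU_g,1)-I(\cU_g,t)\big]\nonumber\\
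&\le\frac n2\ln\frac{1+Pp^{-\beta}}{1+P}.
\end{align}
Dividing by $1-p$ and letting $p\to1$ gives
\begin{equation}
M\,i(1)\le\frac{n\beta}2\cdot\frac P{1+P}.
\end{equation}
Since $n\beta P=EM$, this is \eqref{main}.

Fano's inequality gives $i(1)\ge aL$. Let $b=E/(2L)=\Eb/(N_0\ln2)$. By \eqref{defP} and \eqref{main}, $a\le b/(1+bR/C)$. This is the same as $b(1-aR/C)\ge a$, which proves the second claim.
\end{IEEEproof}

\section{Cancellation Without Power Optimization}
\label{cancel}
Let all codeword entries be iid $\mathcal N(0,E/n)$. Fix a small $\kappa>0$, set $\lambda=1+\kappa$ and $g_j=\lambda^j$, and form the groups
\begin{equation}
\cG_j=\{m:g_j\le\gamma_m<g_{j+1}\},\qquad j=0,1,2,\dots
\end{equation}
The receiver starts with the strongest non-empty group and proceeds downwards. For group $j$, it forms
\begin{equation}
\br_j=\br-\sum_{m:\gamma_m\ge g_{j+1}}\sqrt{\gamma_m}\,\bc_m(\hat w_m)
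\end{equation}
and decides in parallel for all $m\in\cG_j$
\begin{equation}
\hat w_m=\arg\max_k\,\langle\bc_m(k),\br_j\rangle .
\end{equation}
Each codeword is correlated once, so the mean number of operations is of order $nM2^K$. Nothing needs to be known about the users below the reference gain.

The reason for convergence is the near-far effect described in \cite{mueller}. Once the stronger users are cancelled, a user of gain $\gamma$ has a signal-to-interference-and-noise ratio of about $\gamma E/(1+P\gamma^{1-\delta})$. This increases with $\gamma$, so it suffices that it exceeds $2L$ at $\gamma=1$. This is the condition of Theorem~\ref{thm:ach}. If $M$ is much larger than $2^K$, however, wrong decisions do occur, and they propagate. Appendix~\ref{app:ach} bounds their effect and proves the theorem.

\begin{IEEEproof}[Proof of Corollary~\ref{cor:exact}]
The lower bound follows from Theorem~\ref{thm:conv}, since $a\ge1-\epsilon-1/K$.

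For the upper bound, we first show that the conditions of Theorem~\ref{thm:ach} imply $\Pe(1)\to0$. Lower the reference gain to $g<1$. This multiplies $R$ by $g^{-\delta}$ and $\Eb/N_0$ by $g$. For $g$ close to one, the conditions still hold. Theorem~\ref{thm:ach} and Lemma~\ref{lem:mono} then give $M(g^{-\delta}-1)\Pe(1)=o(M)$.

Now take $0<\epsilon'<\epsilon$ with $(1-\epsilon')R<C$. Give each user the all-zero codebook with probability $\epsilon'$ and a Gaussian codebook otherwise. The active users form a network with spectral efficiency $(1-\epsilon')R$. Their error probability vanishes for all gains $\gamma\ge1$ if their $\Eb/N_0$ exceeds $\ln2/(1-(1-\epsilon')R/C)$. The average energy is smaller by the factor $1-\epsilon'$. Let $\epsilon'\to\epsilon$.
\end{IEEEproof}

\section{Total Throughput}
\label{total}
Theorem~\ref{thm:conv} concerns users of a given gain. A receiver might collect more by decoding whichever users happen to be in a favorable situation, e.g., because they are alone in their slot. The same constant limits all such strategies.

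\begin{theorem}
\label{thm:total}
Let the codebooks be location-independent, with any finite energy. Let $\cD$ be a set of users that is determined by the network, with $0<\E|\cD|<\infty$. Set
\begin{equation}
\bar e=\frac{\E\sum_{m\in\cD}e_m}{\E|\cD|},\qquad a=1-\bar e-\frac{H_2(\bar e)}K .
\end{equation}
If $a>1/2$, then for all $n$, $K$, and $M$,
\begin{equation}
\frac{K\,\E|\cD|}n\le\frac C{1-\sqrt{2(1-a)}} .
\label{throughput}
\end{equation}
\end{theorem}
\begin{IEEEproof}
Let $\cU=\cU_\infty\setminus\cD$. The chain rule \eqref{chain}, Fano's inequality for each user in $\cD$, and the concavity of $H_2$ give
\begin{equation}
\E\,I(\cU_\infty,1)\ge\E\,I(\cU,1)+aL\,\E|\cD| .
\label{t1}
\end{equation}
Now thin the network, keeping the partition into $\cD$ and $\cU$ that the original network determined. A retained user of $\cD$ contributes at most $L$ nats. Lemma~\ref{lem:thin} applies to $\cU$, because this set is fixed once the network is. Hence,
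\begin{equation}
\E\,I\big(\cU_\infty^{(p)},p\big)\le\E\,I(\cU,1)+pL\,\E|\cD| .
\label{t2}
\end{equation}
By Lemma~\ref{lem:scale}, the left hand side equals $\E I(\cU_\infty,p^{-\beta})$. Subtracting \eqref{t2} from \eqref{t1} and using \eqref{noise}, we find for all $p\in(0,1)$
\begin{equation}
(a-p)\,\frac{K\,\E|\cD|}n\le C\ln\frac1p .
\end{equation}
If $a=1$, let $p\to1$. Otherwise, choose $p$ with $a-p=p\ln(1/p)$, which gives the bound $C/p$. For this choice, $1-a=1-p+p\ln p\ge(1-p)^2/2$.
\end{IEEEproof}

As $\bar e\to0$, the bound tends to $C$ uniformly in $K$. By Theorem~\ref{thm:ach}, massive access approaches this value. So $C$ is the capacity of one receiver in this model. It is optimal over all user densities, including the sparse ones that slotted random access creates.

\section{Cellular and Ad Hoc Networks}
\label{networks}
Let there be many receivers, each of which decodes on its own. The users and codebooks are as in Section~\ref{model}, so every receiver sees the channel \eqref{channel}.

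\subsection{Regular Cells}
Assume no fading. Let a receiver serve a compact cell, and require error probability at most $\epsilon$ at every position in it. Take the gain of the farthest position as the reference. Let $\vartheta$ be the volume of the ball through this position, centered at the receiver, divided by the volume of the cell. A spectral efficiency $R_{\rm cell}$ per cell corresponds to $R=\vartheta R_{\rm cell}$.

By Lemma~\ref{lem:mono}, the requirement is equivalent to $\Pe(1)\le\epsilon$. Thus, \eqref{exact} is the exact asymptotic trade-off. For $\epsilon\to0$ and unlimited energy, the capacity per cell is $C/\vartheta$. For hexagonal cells, $\vartheta=2\pi/\sqrt{27}$, and the capacity is
\begin{equation}
\frac{\sqrt{27}}{2\pi}\Big(\frac\alpha2-1\Big)\quad\text{nats per complex channel use.}
\end{equation}

\subsection{Ad Hoc Networks}
Assume no fading, and let every user have a receiver of its own at distance $\varrho$, as in \cite{weber}. That receiver sees its user added to a Poisson network. With the link gain as the reference, the link error probability is $\Pe(1)$. The ratio of $(1-\epsilon)R$ to the volume of a ball of radius $\varrho$ is known as the transmission capacity. By Corollary~\ref{cor:exact}, its supremum for long messages in the plane is
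\begin{equation}
\frac{\alpha/2-1}{\pi\varrho^2}
\end{equation}
nats per complex channel use and unit area, for every $\epsilon\in(0,1)$. By Theorem~\ref{thm:conv}, no finite user density does better.

\subsection{General Cells with Outage}
Now allow fading. Suppose that, given the network, a user of gain $\gamma$ is assigned to the receiver with probability $\omega(\gamma^{-\delta})$, where $\omega$ is non-increasing and integrable. Choose the reference gain such that $\int_0^\infty\omega(v)\dd v=1$. Then, $M$ is the mean number of users per cell.

Call $R$ \textit{achievable with outage} $\epsilon$ if the following holds for every $\theta>0$. There are $n,K,M$ with $MK/n\ge R$ and location-independent codebooks such that, on average, at most $(\epsilon+\theta)M$ assigned users have $e_m>\theta$.

\begin{corollary}
For $0<\epsilon<1$, the supremum of the spectral efficiencies achievable with outage $\epsilon$ is $C/v_\epsilon$, where $\int_{v_\epsilon}^\infty\omega(v)\dd v=\epsilon$.
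\end{corollary}
\begin{IEEEproof}
Let $s(v)=\Pr(e(v^{-1/\delta})\le\theta)$. Apply Theorem~\ref{thm:total} to the users with $e_m\le\theta$ and $\gamma_m\ge g$, and let $g\to0$. For small $\theta$, Mecke's formula gives
\begin{equation}
\int_0^\infty s(v)\dd v\le V_\theta:=\frac{C/R}{1-\sqrt{2\theta+2H_2(\theta)}} .
\end{equation}
Since $0\le s\le1$ and $\omega$ is non-increasing,
\begin{equation}
1-\epsilon-\theta\le\int_0^\infty\omega(v)s(v)\dd v\le\int_0^{V_\theta}\omega(v)\dd v .
\end{equation}
Letting $\theta\to0$ shows $C/R\ge v_\epsilon$.

Conversely, let $Rv_\epsilon<C$. Apply Theorem~\ref{thm:ach} with reference gain $v_\epsilon^{-1/\delta}$ and sufficiently large energy. By Markov's inequality, only $o(M)$ users above this gain have $e_m>\theta$ on average. The mean number of assigned users below it is $\epsilon M$.
\end{IEEEproof}

For instance, let the receivers form an independent Poisson process, let fading be iid over the links, and assign each user to its strongest receiver. For a user with $\gamma^{-\delta}=v$, the number of stronger receivers is Poisson with mean $v$. Thus, $\omega(v)=\mathrm e^{-v}$, and the outage capacity per cell is $C/\ln(1/\epsilon)$. It does not depend on the fading distribution.

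\section{Numerical Results}
\label{numres}
Table~\ref{tab} evaluates the capacities for the complex channel in the plane.

\begin{table}[t]
\centering
\caption{Capacities in bits per complex channel use for $d=2$, location-independent codebooks, and unlimited energy}
\label{tab}
\begin{tabular}{lcccc}
\hline
Path loss exponent $\alpha$ & 3 & 3.5 & 4 & 5\\
\hline
One receiver & 0.721 & 1.082 & 1.443 & 2.164\\
Hexagonal cell, $\epsilon\to0$ & 0.597 & 0.895 & 1.193 & 1.790\\
Poisson cell, 10\% outage & 0.313 & 0.470 & 0.627 & 0.940\\
\hline
\end{tabular}
\end{table}

To compare with the usual converse, take $\delta=1/2$, so that $C=0.721$ bits per real channel use. Reveal all users below the reference gain, and let $M,K\to\infty$ and $\epsilon\to0$. The sum-rate constraint for the weakest fraction $u$ of the remaining users is
\begin{equation}
\frac RC\,u\le\ln\Big(1+\frac{\Eb}{N_0\ln2}\cdot\frac RC\cdot\frac u{1-u}\Big).
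\end{equation}
By concavity of the logarithm, it holds at $\Eb/N_0=\ln2$ for all $u$ and all $R\le C$. These constraints therefore demand only $-1.59$~dB. At $R=0.65$, the exact limit \eqref{exact} is $8.46$~dB, and it diverges as $R\to C$. For $K=100$ and $\Pe(1)=10^{-3}$, the bound \eqref{ebbound} gives $8.41$~dB at $R=0.65$, for any number of users.

\section{Conclusions}
\label{conc}
For Poisson users with power-law path loss and location-independent codebooks, the trade-off between spectral and power efficiency has a closed form in the limit of many users and long messages. It is optimal to cancel the strong users and to treat the others as noise. Rate splitting, structured codes, and random slot selection cannot improve on this. Path loss alone provides all the irregularity that cancellation needs.

The converse depends on the exact self-similarity of the model. It says nothing about power control, frequency reuse by location, or cooperating receivers. It also leaves open the isolated cell with Rayleigh fading \cite{kowshik}, where the gains do not follow \eqref{count}. For fixed short messages, Theorems~\ref{thm:conv} and~\ref{thm:total} hold, but are not claimed to be tight.

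\appendices

\section{The Thinning Inequality}
\label{app:thin}
Write $\bz=\sqrt p\,\bz_1+\sqrt{1-p}\,\bz_2$ with independent standard Gaussian vectors $\bz_1,\bz_2$. For a fixed subset $\cS\subseteq\cU$, let
\begin{align}
\by&=\bx_\cU+\sqrt s\,\bz, & \bff&=\E[\bz|\by],\\
\by_\cS&=\bx_\cS+\sqrt{ps}\,\bz_1, & \bff_\cS&=\E[\bz_1|\by_\cS].
\end{align}
Then, $\E\|\bff\|^2=n\eta(\cU,s)$ and $\E\|\bff_\cS\|^2=n\eta(\cS,ps)$.

The difference $\by-\by_\cS$ is independent of $(\by_\cS,\bz_1)$. Hence, $\bff_\cS=\E[\bz_1|\by_\cS,\by]$. Furthermore, $\E[\bz_1|\bz,\bx_\cU]=\sqrt p\,\bz$. These two facts give
\begin{equation}
\E\langle\bff,\bff_\cS\rangle=\E\langle\bff,\bz_1\rangle=\sqrt p\,\E\langle\bff,\bz\rangle=\sqrt p\,\E\|\bff\|^2 .
\label{corr}
\end{equation}

The vector $\bff$ is a centered, square-integrable function of the independent variables $(\bx_m)_{m\in\cU}$ and $\bz$. Take its Efron--Stein decomposition \cite{es} in the $\bx_m$ and its Hermite decomposition in $\bz$:
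\begin{equation}
\bff=\sum_{\mathcal A,\,k}\bff_{\mathcal A,k}.
\end{equation}
Here, $\mathcal A$ runs over the finite subsets of $\cU$, and $k\ge0$ is the Hermite degree. The terms are orthogonal, and $\bff_{\emptyset,0}=\boldsymbol0$.

Let $\bar\bff_\cS$ be the conditional expectation of $\bff$ given $(\bx_m)_{m\in\cS}$ and $\bz_1$. This conditioning removes all terms with $\mathcal A\not\subseteq\cS$. It multiplies the mean squared norm of each other term by $p^k$ and keeps these terms orthogonal. For $\cS=\cU^{(p)}$, the event $\mathcal A\subseteq\cS$ has probability $p^{|\mathcal A|}$. Thus,
\begin{equation}
\E_p\E\|\bar\bff_\cS\|^2=\sum_{\mathcal A,\,k}p^{|\mathcal A|+k}\,\E\|\bff_{\mathcal A,k}\|^2\le p\,\E\|\bff\|^2 .
\label{drop}
\end{equation}

As $\bff_\cS$ is a function of the conditioning variables, we may replace $\bff$ by $\bar\bff_\cS$ on the left hand side of \eqref{corr}. Averaging over $\cS$ and applying the Cauchy--Schwarz inequality with \eqref{drop} gives
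\begin{equation}
\sqrt p\,\E\|\bff\|^2\le\sqrt{p\,\E\|\bff\|^2}\,\sqrt{\E_p\E\|\bff_\cS\|^2}.
\end{equation}
This is \eqref{thineta}. Finally, a change of variable in \eqref{immse} gives
\begin{equation}
I(\cS,p)=\frac n2\int_1^\infty\big(1-\eta(\cS,ps)\big)\frac{\dd s}s .
\end{equation}
The integrand is non-negative. Averaging over $\cS$ and using \eqref{thineta} completes the proof of Lemma~\ref{lem:thin}.

\section{Error Propagation}
\label{app:ach}
We prove Theorem~\ref{thm:ach}. Let $b=E/(2L)$. The assumption says $b>1+bR/C$, and $P\to bR/C$. So we can fix $\kappa\in(0,1/8)$ such that eventually
\begin{equation}
(1-4\kappa)^2\,b\ge\lambda^4(1+P).
\label{margin}
\end{equation}
Split $\br_j=\by_j+\be_j$, where
\begin{equation}
\by_j=\bz+\sum_{m:\gamma_m<g_{j+1}}\sqrt{\gamma_m}\,\bc_m(w_m)
\end{equation}
and $\be_j$ is the sum of $\sqrt{\gamma_m}(\bc_m(w_m)-\bc_m(\hat w_m))$ over all stronger groups. Given the gains, $\by_j$ is white Gaussian with variance $\sigma_j^2=1+(E/n)\sum_{\gamma_m<g_{j+1}}\gamma_m$.

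\subsubsection{Typical gains}
Let $\mathcal A$ be the event that at most $2M$ users have $\gamma_m\ge1$ and that
\begin{equation}
\sum_{m:\gamma_m<g_j}\gamma_m\le\lambda\frac M\beta\,g_j^{1-\delta/4}\qquad\text{for all }j\ge1 .
\label{gains}
\end{equation}
The sum has mean $Mg_j^{1-\delta}/\beta$ and variance $M\delta g_j^{2-\delta}/(2-\delta)$. By Chebyshev's inequality, \eqref{gains} fails for a given $j$ with probability at most $\beta^2g_j^{-\delta/2}/(\kappa^2M)$. This is summable in $j$, so $\Pr(\mathcal A)\to1$.

On $\mathcal A$, we have $\sigma_j^2\le\lambda^2(1+P)g_j^{1-\delta/4}$. With \eqref{margin}, every $m\in\cG_j$ satisfies
\begin{equation}
(1-4\kappa)^2\,\frac{\gamma_mE}{2\lambda\sigma_j^2}\ge\lambda L\,g_j^{\delta/4}.
\label{snr}
\end{equation}

\subsubsection{Typical codebooks}
Condition on gains in $\mathcal A$ and on the messages. Let $\mathcal B$ be the event that the following two statements hold for a constant $B$:
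\begin{enumerate}[(i)]
\item For all $j\ge0$ and $m\in\cG_j$, we have $\|\bc_m(w_m)\|^2\ge(1-\kappa)E$, and both $\by_j$ and $\by_j-\sqrt{\gamma_m}\bc_m(w_m)$ have squared norm at most $\lambda n\sigma_j^2$.
\item For every set $\cS$ of users with $\gamma_m\ge1$ and every choice of messages $k_m$,
\begin{equation}
\Big\|\sum_{m\in\cS}\sqrt{\gamma_m}\,\bc_m(k_m)\Big\|^2\le BE\sum_{m\in\cS}\gamma_m .
\label{rip}
\end{equation}
\end{enumerate}
Statement (i) excludes at most $6M$ chi-square deviations, each exponentially unlikely in $n$. Statement (ii) involves at most $(2^K+1)^{2M}=\mathrm e^{O(n)}$ vectors. Each violates \eqref{rip} with probability at most $\mathrm e^{-n(B-1-\ln B)/2}$. For $B$ large enough, depending only on $R$, the conditional probability of $\mathcal B$ tends to one uniformly.

\subsubsection{Errors without propagation}
Call user $m\in\cG_j$ \textit{critical} if
\begin{align}
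\langle\bc_m(w_m),\by_j\rangle&<(1-2\kappa)\sqrt{\gamma_m}E\quad\text{or}\label{crit1}\\
\max_{k\ne w_m}\langle\bc_m(k),\by_j\rangle&>(1-4\kappa)\sqrt{\gamma_m}E .\label{crit2}
\end{align}
On $\mathcal B$, \eqref{crit1} requires the inner product of $\bc_m(w_m)$ with $\by_j-\sqrt{\gamma_m}\bc_m(w_m)$ to be below $-\kappa\sqrt{\gamma_m}E$. Here and in \eqref{crit2}, the codeword is independent of the other vector. Given that vector, with the norm bound in (i), the inner product is centered Gaussian with variance at most $\lambda E\sigma_j^2$. By \eqref{snr}, the conditional probability that $\mathcal B$ occurs and $m$ is critical is at most
\begin{equation}
\mathrm e^{-\kappa^2\lambda Lg_j^{\delta/4}}+\mathrm e^{L-\lambda Lg_j^{\delta/4}}\le2\,\mathrm e^{-\kappa^2Lg_j^{\delta/4}}.
\label{pcrit}
\end{equation}

\subsubsection{Propagation}
Assume $\mathcal A\cap\mathcal B$. Let $\Gamma_j$ be the sum of the gains of all wrongly decoded users with $\gamma_m\ge g_j$. By \eqref{rip}, $\|\be_j\|^2\le4BE\,\Gamma_{j+1}$.

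Let $\cS\subseteq\cG_j$ contain the users that are decoded wrongly without being critical, and let $\Gamma$ be the sum of their gains. Every $m\in\cS$ satisfies
\begin{equation}
\langle\bc_m(\hat w_m)-\bc_m(w_m),\be_j\rangle\ge2\kappa\sqrt{\gamma_m}E .
\end{equation}
Multiply by $\sqrt{\gamma_m}$, sum over $\cS$, and use \eqref{rip} again:
\begin{equation}
2\kappa E\,\Gamma\le\sqrt{4BE\,\Gamma}\,\sqrt{4BE\,\Gamma_{j+1}} .
\end{equation}
Hence, $\Gamma\le4B^2\Gamma_{j+1}/\kappa^2$. With $A=1+4B^2/\kappa^2$, we obtain
\begin{equation}
\Gamma_j\le A\,\Gamma_{j+1}+\sum_{m\in\cG_j\ \text{critical}}\gamma_m .
\label{rec}
\end{equation}

The number of errors is at most $\Gamma_0$, and $\Gamma_j=0$ for large $j$. We iterate \eqref{rec} and use \eqref{pcrit} and $\E|\cG_j|\le M$. The expected number of errors on $\mathcal A\cap\mathcal B$ is thus at most
\begin{equation}
2M\sum_{j\ge0}A^j\lambda^{j+1}\exp\big(-\kappa^2L\lambda^{j\delta/4}\big).
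\end{equation}
The series converges, and it tends to zero as $L\to\infty$ by dominated convergence. Outside $\mathcal A\cap\mathcal B$, the number of errors is at most a Poisson variable of mean $M$. By the Cauchy--Schwarz inequality, this contributes $o(M)$. Theorem~\ref{thm:ach} follows.

\end{document}
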